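# Bump Hunting Beyond Normality: The Price of Principal Components and an Optimal Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-shaped estimates of a mode are often computed after rotating the data to principal components, a choice that is optimal for normal populations. We determine how good this choice is for arbitrary log-concave populations in $\mathbb R^p$, and what should replace it. For boxes of fixed probability, principal components lose in the worst case a factor of order $\log p$ per side against the best rotation. Randomly mixing components of nearly equal variance makes the normal-theory box asymptotically valid for every log-concave law, under a mild bound on the condition number, and reduces the loss to $(1+o(1))\sqrt{(2/3)\log p}$. No rotation chosen from the covariance matrix improves this constant, and no polynomial statistical-query algorithm improves the order. We also find the order of the loss of principal components in every dimension and at every probability level. For bounding boxes of convex bodies, we obtain the exact loss in the plane and its exact asymptotics in high dimension.

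**Key words:** Bounding boxes, Bump hunting, Log-concave distributions, Minimax rules, Mode hunting, Principal components.

## 1 Introduction

The Patient Rule Induction Method (PRIM) of Friedman and Fisher (1999) describes a bump by a box with sides parallel to the coordinate axes. The output is easy to read, but its quality depends on the axes, and it need not approximate a level set (Polonik and Wang, 2010). Dazard and Rao (2010) obtained better boxes by first rotating each unimodal piece of the data to its sparse principal components.

Díaz-Pachón, Dazard and Rao (2014) asked when and why a rotation to principal components (PCs) works. For normal predictors they reduced PRIM to a central quantile box, called fastPRIM, and argued that the PC orientation gives the smallest box around the bump. They also suggested that the approach extends to symmetric laws with finite variance. Later work on the choice of components treats normal and symmetric Laplace laws (Liu et al., 2023) and then elliptical laws (Liu et al., 2026). In all these models the covariance matrix determines the shape of the bump.

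Outside them, it does not. As an example, take the uniform law on a rhombus that is almost a square. Its principal axes are the diagonals, so the PC bounding box has almost twice the smallest possible area. Dimitrov et al. (2009) studied the worst such volume ratio $\kappa_p$ over convex bodies. They proved $\kappa_p\ge p^{p/2}$ when $p$ is a power of two, and gave upper bounds of about $2.1$ and $7.8$ in dimensions two and three.

Our goal is to settle the choice of rotation for log-concave laws, the standard nonparametric model of a single bump. We measure a box by the geometric mean of its sides. The *loss* of a rotation is the factor by which its best box of probability $\beta$ exceeds the best box in any orientation. For fixed $\beta$, and for every covariance matrix with condition number at most $e^{\sqrt p}$, the worst-case losses are as follows.

| Rotation | Worst-case loss | Result |
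|---|---|---|
| Principal components | of order $\log p$ | Theorem 2 |
| Mixed principal components | at most $(1+o(1))\sqrt{(2/3)\log p}$ | Theorem 1 |
| Any rule based on the covariance | at least $(1-o(1))\sqrt{(2/3)\log p}$ | Theorem 4(a) |
| Any polynomial statistical-query algorithm | at least of order $\sqrt{\log p}$ | Theorem 4(b) |

The first line rests on a new construction: an isotropic log-concave vector that has exponential tails along every coordinate axis, yet lies with overwhelming probability in a rotated cube of constant side.

Section 2 sets the notation. Section 3 introduces the mixed rotation and proves that the normal quantile box is valid after it. Section 4 compares the rotations, and includes Theorem 3, which gives the loss of principal components for all $p$ and $\beta$ without any condition on the covariance. Finally, Section 5 proves that $\kappa_2=2$ and $\kappa_p^{1/p}\sim p/\sqrt{6e\log p}$.

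## 2 Notation and basic concepts

Let $X$ be a centered random vector in $\mathbb R^p$, $p\ge2$, whose law $F$ has a log-concave density. Write $\mathcal F(\Sigma)$ for the class of such laws with covariance $\Sigma$. A vector is *isotropic* if it is centered with covariance $I$. The letters $c,C$ denote positive absolute constants that may change between lines, and $|\cdot|$ is the Euclidean norm.

A *frame* is an orthogonal matrix $W$, and a *$W$-box* is a box with edges parallel to its columns. The *size* of a set is $\mathrm{Vol}^{1/p}$. For $\beta\in(0,1)$, let $V_\beta(F,W)$ be the infimum of the sizes of $W$-boxes of probability at least $\beta$. Define

$$
V^*_\beta(F)=\inf_W V_\beta(F,W),\qquad \ell_\beta(F,W)=\frac{V_\beta(F,W)}{V^*_\beta(F)}.
$$

We call $\ell_\beta$ the loss of $W$. We also put

$$
q=\beta^{1/p},\qquad L=1+\log\frac1{1-q}.
$$

Thus $q$ is the marginal probability used by fastPRIM, and $L=\log p+O(1)$ for fixed $\beta$.

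**Remark 1.** The loss credits each frame with its best box. Lower bounds on it therefore apply to PRIM, fastPRIM and every other way of choosing a box in that frame.

### 2.1 Principal Components

Write $\Sigma=\Gamma\Lambda\Gamma'$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. In case of ties, $\Gamma$ is any fixed eigenbasis. Put

$$
Y=\Gamma'X,\qquad \xi=\Lambda^{-1/2}Y,\qquad g=(\det\Sigma)^{1/(2p)}.
$$

The vector $\xi$ is isotropic. Passing from $X$ to $\xi$ divides sizes by $g$. It turns $\Gamma$-boxes into axis-parallel boxes, and other boxes into parallelepipeds.

### 2.2 Log-concave Laws

We use the following facts. The first three are classical; see Brazitikos et al. (2014) and Lovász and Vempala (2007).

* **(F1)** Products, linear images and restrictions to convex sets preserve log-concavity. For convex $K$, the map $z\mapsto F(z+K)$ is log-concave. It is therefore maximal at $0$ when $F$ and $K$ are symmetric.
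* **(F2)** An isotropic log-concave variable $\eta$ on $\mathbb R$ has density at most $1$, and $\mathbf P(|\eta|>t)\le2e^{-ct}$.
* **(F3)** If a centrally symmetric convex set has probability at least $\beta>1/2$, its dilation by $3$ about its center has probability at least $1-(1-\beta)^2/\beta$.
* **(F4)** An isotropic log-concave density on $\mathbb R^p$ is at most $C^p$. This is a standard form of the slicing theorem of Klartag and Lehec (2025).
* **(F5)** An isotropic log-concave $\eta\in\mathbb R^k$ satisfies $\mathbf P\big(\big||\eta|-\sqrt k\big|\ge t\sqrt k\big)\le Ce^{-c\sqrt k\,t^3}$ for $0\le t\le1$ (Guédon and Milman, 2011).

The next lemma is also classical. We include its short proof because the constants matter.

**Lemma 1.** *A log-concave variable whose support has length $w$ has variance at most $w^2/12$. If it is a marginal of the uniform law on a convex body in $\mathbb R^p$, its variance is at least $w^2/(2(p+1)(p+2))$.*

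*Proof.* Let the density $f$ have support $[-1,1]$, and let $h\propto e^{ux}$ on $[-1,1]$ have the same mean. Unless $f=h$, the set $\{f>h\}$ is an interval, with ends $x_1,x_2$ say. Then $\int(x-x_1)(x-x_2)(f-h)\le0$, so the variance of $f$ is at most that of $h$. The latter is

$$
\Big(\coth u-\frac1u\Big)'=\sum_{k\ge1}\frac{2(k^2\pi^2-u^2)}{(k^2\pi^2+u^2)^2}\le\frac13 .
$$

For a convex body, $f^{1/(p-1)}$ is concave on $[-1,1]$ by Brunn's theorem. Symmetric decreasing rearrangement keeps this property and does not increase the variance. After rearranging, $f(x)/(1-|x|)^{p-1}$ is nondecreasing in $|x|$. The variance is thus at least that of the density proportional to $(1-|x|)^{p-1}$, which is $2/((p+1)(p+2))$. ∎

## 3 mixPRIM: Normal Boxes for Non-normal Populations

Throughout this section $\beta$ is fixed and $p\to\infty$.

### 3.1 Two Benchmarks

Let $N$ be standard normal and define $z_\beta$ by $\mathbf P(|N|\le z_\beta)=q$. Then $z_\beta\sim\sqrt{2\log p}$. Under normality, the fastPRIM box is $\{|Y_j|\le z_\beta\sqrt{\lambda_j}\text{ for all }j\}$. We need its optimality in the following form.

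**Lemma 2.** *If $F$ is normal, then $V^*_\beta(F)=V_\beta(F,\Gamma)=2z_\beta g$.*

*Proof.* The fastPRIM box has probability $\beta$ and size $2z_\beta g$. In any frame, coordinate $j$ given the previous ones is normal with a constant variance $v_j^2$, and $\prod v_j=g^p$. So a box with sides $w_j$ has probability at most $\prod_j\mathbf P(|N|\le w_j/(2v_j))$. The function $s\mapsto\log\mathbf P(|N|\le e^s)$ is concave, because $\log|N|$ has a log-concave density. Jensen's inequality finishes the proof. ∎

The second benchmark says that no log-concave law admits boxes much smaller than those of a uniform law on a box.

**Lemma 3.** *Uniformly over log-concave $F$, we have $V^*_\beta(F)\ge(2\sqrt3-o(1))g$.*

*Proof.* Let $B$ be a box with $F(B)\ge\beta$, and let $\mu$ and $S$ be the mean and covariance of $\xi$ given $X\in B$. For a unit vector $v$, the conditional second moment and the conditional density of $v'\xi$ are at most $1/\beta$. Hence $|\mu|^2\le1/\beta$, and all eigenvalues of $S$ are at least $\beta^2/12$.

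Suppose that $k$ eigenvalues are below $1-\varepsilon$, and let $\Pi$ project onto their eigenvectors. Then

$$
\mathbf E\big[|\Pi\xi|^2\mid X\in B\big]\le(1-\varepsilon)k+1/\beta .
$$

By (F5), the left side is at least $(1-o(1))k$ as $k\to\infty$. So $k$ is bounded in terms of $\varepsilon$ and $\beta$, and $(\det S)^{1/p}\ge1-o(1)$. Lemma 1 along the edges of $B$ and Hadamard's inequality give $\mathrm{Vol}(B)^2\ge12^p\det\Sigma\,\det S$. ∎

### 3.2 mixPRIM and Principal Components

In high dimension, most eigenvalues have many close neighbors unless the condition number is enormous. We assume

$$
\lambda_1/\lambda_p\le e^{\sqrt p}. \tag{1}
$$

Let $b$ be the largest power of two not exceeding $p^{1/8}$.

> **Algorithm 1 (mixPRIM)**
>
> * (Grouping) Starting at $\lambda_p$, cut the spectrum into intervals whose endpoints have ratio $1+1/b$. Within each interval, form as many disjoint *blocks* of $b$ indices as possible. Call the remaining indices *leftover*.
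> * (Mixing) Let $R$ act by an independent uniform orthogonal matrix $R_J$ on each block $J$, and by the identity on the leftover indices. Put $M=\Gamma R$.
> * (Peeling) Return the box $B$ given by $|(M'x)_j|\le z_\beta\sqrt{\lambda_j}$ for $j$ in a block, and $|(M'x)_j|\le\sqrt{\lambda_j}\log^2p$ for leftover $j$.

Two observations will be used repeatedly.

1. By (1), there are $O(b\sqrt p)$ intervals and $O(p^{3/4})$ leftover indices. Multiplying $O(p^{1-c})$ sides by a fixed power of $\log p$ changes the size by a factor $1+o(1)$.
2. If $\lambda_J$ is the least eigenvalue in the block $J$, then
$$
Y_J=\sqrt{\lambda_J}\,(I+E_J)\,\xi_J,\qquad \|E_J\|\le1/b. \tag{2}
$$

That random directions look normal goes back to Sudakov (1978) and Diaconis and Freedman (1984), and to Klartag (2007) for log-concave laws. A random rotation after PCA is also used in quantization (Jégou et al., 2010). Here the rotation is confined to blocks so that the gain in volume from PCA is kept.

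**Theorem 1.** *Uniformly over $\Sigma$ satisfying (1) and $F\in\mathcal F(\Sigma)$, the box $B$ has size $(1+o(1))2z_\beta g$, and $F(B)\to\beta$ in probability. Moreover, with probability $1-o(1)$,*

$$
\ell_\beta(F,M)\le(1+o(1))\sqrt{\tfrac23\log p}.
$$

*Proof.* The size follows from the first observation. Put $\delta=\log^{-2}p$. To prove $F(B)\to\beta$, we will use only that $\xi$ is log-concave, that $|\mathbf E\xi|\le1$, and that $\|\mathrm{Cov}(\xi)-I\|\le\delta$.

Let $\tilde Y$ be an independent copy of $Y$. By (F2), both vectors satisfy all leftover constraints with probability $1-o(1)$. For each block, form the $b\times2$ matrix $A_J=(Y_J,\tilde Y_J)/\sqrt{\lambda_J}$. Apply (F5) to the standardized versions of $Y_J$, $\tilde Y_J$ and $Y_J+\tilde Y_J$. By (2) and a union bound, with probability $1-o(1)$,

$$
A_J'A_J=b\,(I+O(\delta))\quad\text{for all }J.
$$

Given $Y$ and $\tilde Y$, the matrices $R_J'A_J$ have the joint law of

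$$
G_J(G_J'G_J)^{-1/2}(A_J'A_J)^{1/2},
$$

where the $G_J$ are independent standard normal $b\times2$ matrices. With probability $1-o(1)$, every $G_J'G_J$ equals $b(I+O(\delta))$ and every entry of every $G_J$ is $O(\sqrt{\log p})$.

So, after division by $\sqrt{\lambda_j}$, the block coordinates of $R'Y$ and $R'\tilde Y$ can be coupled with independent standard normals, with uniform error $O(\delta\sqrt{\log p})=o(1/z_\beta)$. Moving $z_\beta$ by $o(1/z_\beta)$ multiplies the normal tail $1-q$ by $1+o(1)$. There are $p-o(p)$ block coordinates. Hence one copy lies in $B$ with probability $\beta+o(1)$, and both do with probability $\beta^2+o(1)$. These are the first two moments of $F(B)$, so Chebyshev's inequality gives $F(B)\to\beta$.

Using $(1+\beta)/2$ in place of $\beta$, we get $V_\beta(F,M)\le(2+o(1))g\sqrt{2\log p}$ with probability $1-o(1)$. Divide by the bound of Lemma 3. ∎

In view of Lemma 2, the normal law asymptotically needs the largest boxes among all laws in $\mathcal F(\Sigma)$.

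### 3.3 mixPRIM and Data

Theorem 1 remains true when the algorithm uses the mean and covariance of $n$ independent observations, with $p\log^5p\le n\le e^{\sqrt p}$. Indeed, with probability $1-o(1)$, the second moment matrix of the standardized sample is within $C\sqrt{p/n}\log(2n/p)=o(\delta)$ of $I$ in operator norm (Adamczak et al., 2010). The standardized sample mean has expected squared norm $p/n=o(\delta)$. So, given the sample, the properties of $\xi$ used in the proof hold. The estimate of $g$ is $(1+o(1))g$, and the number of leftover indices is still $O(p^{3/4})$.

## 4 Comparison of the Rotations

### 4.1 A Guarantee for Principal Components

We first compare the PC box with the true bump, whatever its shape.

**Proposition 1.** *For every log-concave $F$ and every $\beta\in(0,1)$, some box $\{|Y_j|\le s\sqrt{\lambda_j}\text{ for all }j\}$ has probability at least $\beta$, and size at most $CL$ times that of any Borel set of probability at least $\beta$. In particular, $\ell_\beta(F,\Gamma)\le CL$.*

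*Proof.* By (F4), such a Borel set has size at least $cqg$. So it suffices to find a suitable $s\le CLq$.

Let $\nu_j$ be the integer nearest to $\xi_j/s$, and let $\phi(z)=\log\mathbf P(\|\xi-z\|_\infty\le s/2)$. This function is concave by (F1). With $\mathrm{Ent}$ denoting Shannon entropy, Jensen's inequality gives

$$
\phi(s\,\mathbf E\nu)\ge\mathbf E\phi(s\nu)=-\mathrm{Ent}(\nu)\ge-\sum_j\mathrm{Ent}(\nu_j).
$$

Since $\|s\,\mathbf E\nu\|_\infty\le s/2$, we obtain $\mathbf P(\|\xi\|_\infty\le s)\ge\beta$ as soon as $\mathrm{Ent}(\nu_j)\le\log(1/q)$ for all $j$.

Put $a=\mathbf E|\nu_j|$, so that $a\le(2/s)\,\mathbf P(|\xi_j|\ge s/2)^{1/2}$. The geometric law maximizes entropy on the nonnegative integers for a given mean. Accounting also for the sign,

$$
\mathrm{Ent}(\nu_j)\le\log(1+a)+a\log(1+1/a)+\min(a,1)\log2\le\min\{\log(2e(1+a)),\,3\sqrt a\}.
$$

If $q\le1/(6e)$, take $s=6eq$ and use the first bound. Otherwise take $s=CL$ with $C$ large. By (F2), the second bound is then at most $e^{-L}\le1-q\le\log(1/q)$. ∎

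### 4.2 A Bounded Law with Exponential Coordinates

To show that the factor $L$ is needed, we want exponential tails in one frame and bounded coordinates in another. Independent Laplace variables will not do, because mixing them produces normal tails. We instead confine them to a cube gradually, through a summable sequence of Lipschitz penalties.

Let $m$ be a power of two. Index the coordinates of $\mathbb R^m$ by binary vectors, and let $H_{uv}=m^{-1/2}(-1)^{u\cdot v}$ be the Walsh matrix, which is symmetric and orthogonal. Put $Q=\{x:\|Hx\|_\infty\le1\}$, and let $d$ denote $\ell_1$ distance. The next lemma uses Maurey's sampling argument (see Carl, 1985). What matters is that the exponent of $\tau$ exceeds one.

**Lemma 4.** *There is an absolute $\tau_0\in(0,1)$ with the following property. Let $\mu$ be a symmetric log-concave law on $\mathbb R^m$, and let $r\ge0$, $\rho>0$ and $m^{-1/2}\le\tau\le\tau_0$. If $\mu\{d(x,rQ)\le\tau\rho m\}\ge1/2$, then*

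$$
\mu((r+\rho)Q)\ge\exp(-\tau^{5/4}m).
$$

*Proof.* We cover $\{\|x\|_1\le\tau m\}$ by translates of $Q$. Put $k=\lceil2\tau^{4/3}m\rceil$. Since $\tau^{4/3}m\ge1$, we have $k\le3\tau^{4/3}m\le m$ for small $\tau_0$.

Each $x$ in this ball is the mean of a random vector with values in $\{\pm\tau m\,e_j\}$. Let $\zeta$ be the average of $k$ independent copies. Each coordinate of $H\zeta$ averages $k$ independent variables with values $\pm a$, where $a=\tau\sqrt m$. These have variance at most $a^2$ and fourth central moment at most $4a^4/3$. Therefore

$$
\mathbf E\|H(x-\zeta)\|_4^4\le3ma^4/k^2\le k.
$$

Fix a realization that satisfies this bound, and round $H(x-\zeta)$ toward zero to an integer vector $y$. Then $\|y\|_1\le k$ and $x\in\zeta+Hy+Q$. Both $y$ and $k\zeta/(\tau m)$ are integer vectors of $\ell_1$ norm at most $k$. For small $\tau_0$, the number of translates is thus at most

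$$
\binom{2m+k}{k}^2\le\exp\big(C\tau^{4/3}m\log(1/\tau)\big)\le\tfrac12\exp(\tau^{5/4}m).
$$

The same number of translates of $(r+\rho)Q$ covers $\{d(x,rQ)\le\tau\rho m\}$. By (F1), none has more mass than $(r+\rho)Q$. ∎

**Proposition 2.** *There are absolute constants $T,C$ such that, for every power of two $m$, some symmetric isotropic log-concave $Z\in\mathbb R^m$ has the following properties.*

*(i) Given its other coordinates, $Z_j$ lies in any interval of length $w$ with probability at most $1-e^{-Tw}$.*

*(ii) For all $t\ge0$, $\ \mathbf P\big(\|HZ\|_\infty>C(1+t/\sqrt m)\big)\le e^{-t}$.*

*Proof.* Put $\varepsilon_0=\min(2^{-45},\tau_0/2)$ and $\varepsilon_k=2^{-10k}\varepsilon_0$. Define

$$
r_0=2/\varepsilon_0,\quad r_{k+1}=r_k+2^{-k},\qquad
\psi_0(x)=\|x\|_1,\quad \psi_{k+1}(x)=\psi_k(x)+2^{-k}d(x,r_kQ).
$$

Let $\mu_k$ have density proportional to $e^{-\psi_k}$. It is symmetric and log-concave. Let $k_*$ be the first $k$ with $\varepsilon_k<m^{-1/2}$. We claim that

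$$
\mu_k(r_kQ)\ge\exp\big(-\max(\varepsilon_km,\sqrt m)\big)\qquad(0\le k\le k_*). \tag{3}
$$

Markov's inequality gives $\mu_0\{\|x\|_1\le2m\}\ge1/2$. If $k_*=0$, this ball lies in $2\sqrt m\,Q\subset r_0Q$. If $k_*>0$, use Lemma 4 with $r=0$, $\rho=r_0$ and $\tau=\varepsilon_0$. Either way, (3) holds for $k=0$.

Suppose that it holds for some $k<k_*$. The new penalty vanishes on $r_kQ$, so

$$
\mu_{k+1}\{d(x,r_kQ)>t\}\le\frac{\exp(-2^{-k}t)}{\mu_k(r_kQ)}. \tag{4}
$$

For $t=2^{k+1}\varepsilon_km$, this is at most $e^{-\varepsilon_km}\le1/2$. Apply Lemma 4 with $r=r_k$, $\rho=2^{-k}$ and

$$
\tau=2^{2k+1}\varepsilon_k=2^{1-8k}\varepsilon_0\in[m^{-1/2},\tau_0].
$$

Since $\tau^{5/4}=2^{5/4}\varepsilon_0^{1/4}\varepsilon_k\le\varepsilon_{k+1}$, we get (3) for $k+1$.

Now put $r=r_{k_*}\le r_0+2$, and let $Z$ have density proportional to $e^{-\psi}$, where $\psi=\psi_{k_*}+d(\cdot,rQ)$. As in (4), $\mathbf P(d(Z,rQ)>\sqrt m+t)\le e^{-t}$. Also $\|Hx\|_\infty\le r+d(x,rQ)/\sqrt m$. This proves (ii).

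The function $\psi$ is $4$-Lipschitz for the $\ell_1$ norm. So the conditional density $f$ of $Z_j$ has a $4$-Lipschitz logarithm, and its distribution function $\Phi$ satisfies $\Phi\ge f/4$. Hence $\Phi(x)\ge e^{-4w}\Phi(x+w)$, which proves (i).

It remains to normalize. Translations of the binary index, and multiplications of the coordinates by $(-1)^{u\cdot v}$ for fixed $v$, are signed permutations. Conjugation by $H$ exchanges these two families, so both preserve $Q$ and $\psi$. The second family forces $\mathrm{Cov}(Z)$ to be diagonal, and the first makes it equal to $\sigma^2I$. By (i), $\sigma\ge c$, and by (ii), $\sigma\le C$. Replace $Z$ by $Z/\sigma$. ∎

### 4.3 The Price of Principal Components

We will use that $s\mapsto\log(1-\exp(-e^s))$ is concave. This holds because the logarithm of an exponential variable has a log-concave density.

**Theorem 2.** *Fix $\beta$. For all sufficiently large $p$ and every $\Sigma$ satisfying (1),*

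$$
c\log p\le\sup_{F\in\mathcal F(\Sigma)}\ell_\beta(F,\Gamma)\le C\log p.
$$

*The lower bound holds for a symmetric law.*

*Proof.* The upper bound is Proposition 1. For the lower bound, build $\xi$ from independent vectors given by Proposition 2: one with $m=b$ for each block of Algorithm 1, and one with $m=1$ for each leftover index. Put $X=\Gamma\Lambda^{1/2}\xi$.

Suppose that a $\Gamma$-box with sides $w_j$ has probability at least $\beta$. Removing its constraints one at a time by (i), we get

$$
\beta\le\prod_j\Big(1-e^{-Tw_j/\sqrt{\lambda_j}}\Big).
$$

By Jensen's inequality, its size is at least $(L-1)g/T$.

Now rotate each block by $H$. By (2),

$$
\|HY_J\|_\infty\le\sqrt{\lambda_J}\,\big(\|H\xi_J\|_\infty+|\xi_J|/b\big)\le2\sqrt{\lambda_J}\,\|H\xi_J\|_\infty .
$$

By (ii), this is at most $C\sqrt{\lambda_J}$ for all blocks, except with probability $pe^{-\sqrt b}=o(1)$. Give the leftover coordinates half-sides $\sqrt{\lambda_j}\log^2p$. The resulting box has probability $1-o(1)$ and size at most $Cg$. ∎

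We now let $\beta$ vary freely. Let $\mathcal L(p,\beta)$ be the supremum of $\ell_\beta(F,\Gamma)$ over all log-concave laws with distinct eigenvalues, so that the principal axes are unambiguous. We need one tool for each direction of the estimate.

**Lemma 5.** *Let $P=z+A[-\frac12,\frac12]^p$ have opposite facets at distance at least $\omega$. Let $s_1\ge\dots\ge s_p$ be the singular values of $A$, and put $s_{p+1}=0$. For $0\le k\le p$, let $\Pi_k$ project onto the first $k$ left singular vectors. Then:*

*(i) The size of $P$ is at least $\omega\,(s_k/(\omega\sqrt e))^{k/p}$, read as $\omega$ when $k=0$.*

*(ii) On $P$, each coordinate of $(I-\Pi_k)x$ stays in an interval of length $\sqrt p\,s_{k+1}$.*

*(iii) $p^{-1}\sum_j|\Pi_ke_j|\le\sqrt{k/p}$.*

*Proof.* The rows of $A^{-1}$ have norm at most $1/\omega$, so $\sum s_i^{-2}\le p/\omega^2$. The arithmetic-geometric mean inequality gives

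$$
\prod_{i>k}s_i\ge\omega^{p-k}(1-k/p)^{(p-k)/2}\ge\omega^{p-k}e^{-k/2}.
$$

This proves (i). Part (ii) follows from $\|(I-\Pi_k)A\|=s_{k+1}$, and (iii) from $\sum_j|\Pi_ke_j|^2=k$. ∎

**Remark 2.** For $m\le p$, split the coordinates into $m$ groups of sizes $p_i\le\lceil p/m\rceil$, with coordinate $i$ in group $i$. In each group, choose an orthonormal basis whose vectors all have inner product $p_i^{-1/2}$ with $e_i$. Call the resulting frame $W_m$.

If $\xi$ is isotropic and log-concave, its loss in $W_m$ is a lower bound for $\mathcal L(p,\beta)$. To see this, consider $\Delta W_m'\xi$, where $\Delta\to I$ is diagonal with distinct positive entries. Its PC boxes are the images of the $W_m$-boxes, and the image of any other box lies in a box of almost the same size. The same argument applies to bounding boxes.

**Theorem 3.** *For all $p\ge2$ and $\beta\in(0,1)$, with $D=\min\{p,\ \log(e+L/\sqrt p)\}$,*

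$$
c\,\frac{L^{1-1/p}}{\sqrt D}\le\mathcal L(p,\beta)\le C\,\frac{L^{1-1/p}}{\sqrt D}.
$$

*In particular, $\mathcal L(p,\beta)$ is of order $L$ whenever $L\le\sqrt p$.*

*Proof.* Put $u=L/\sqrt p$. Note that $L^{1/p}\le C$ when $\log u\le p$.

*Upper bound.* If $u\le3$, use Proposition 1. So let $u>3$. Then $\beta>2/3$, since otherwise $L\le1+\log(3p)\le3\sqrt p$.

Work with $\xi$, and let $P$ be a parallelepiped of probability at least $\beta$. By (F2), Lemma 5 applies with $\omega=1/2$. By (F3), the threefold dilation of $P$ misses probability at most $(1-\beta)/2$. By (F2), the bounds $|(\Pi_k\xi)_j|\le CL|\Pi_ke_j|$ hold for all $j$ except with probability $pe^{-2L}$. This too is at most $(1-\beta)/2$, because $1-\beta\ge p\beta(1-q)$. Bounding the geometric mean of the sides by their average, we get, for every $k$,

$$
V_\beta(F,\Gamma)/g\le3\sqrt p\,s_{k+1}+CL\sqrt{k/p}. \tag{5}
$$

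If $s_1\le u/\sqrt p$, use (5) with $k=0$ and Lemma 5(i) with $k=1$. The ratio of (5) to the size of $P$ is at most $C\sqrt p\,s_1^{1-1/p}\le Cu^{1-1/p}$.

Otherwise let $k\ge1$ be the least index with $s_{k+1}\le u\sqrt{k/p}$. Then $s_k\ge u\sqrt{k/(2p)}$. So $P$ has size at least $cu^{k/p}$, while (5) is at most $CL\sqrt{k/p}$.

In both cases the ratio is at most $CL\max_{1/p\le x\le1}\sqrt x\,u^{-x}$. If $\log u\le p$, the maximum is at most $(\log u)^{-1/2}\le\sqrt{2/D}$. If $\log u>p$, it is attained at $x=1/p$, and $D=p$. This proves the upper bound.

*Lower bound.* Every loss is at least $1$, so we may assume that $L$ exceeds a large absolute constant. Let $m$ be the power of two with $p/(2D)<m\le p/D$. Let $\xi=(Z,U)$, where $Z\in\mathbb R^m$ comes from Proposition 2 and $U$ is independent and uniform on $[-\sqrt3,\sqrt3]^{p-m}$.

Rotate $Z$ by $H$ and use (ii) with $t=L$. Since $e^{-L}\le1-\beta$,

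$$
V^*_\beta\le C(1+L/\sqrt m)^{m/p}\le CL^{1/p}.
$$

For the last step, $m=1$ if $D=p$. If $D<p$, then $1+L/\sqrt m\le\sqrt{2D}\,e^D$ and $m/p\le1/D$.

Now take a $W_m$-box of probability at least $\beta$, and let $w_i$ be its shortest side in group $i$. We have $p_i\le4D$. Given the other coordinates of $\xi$, that side confines $Z_i$ to an interval of length at most $2\sqrt D\,w_i$. The other groups do not involve $Z_i$. Thus $\beta\le\prod_i(1-e^{-x_i})$, where $x_i=2T\sqrt D\,w_i$. With $\bar x=\prod x_i^{p_i/p}$, Jensen's inequality gives

$$
\log(1-e^{-\bar x})\ge\sum_i\frac{p_i}{p}\log(1-e^{-x_i})\ge4D\log q.
$$

So $e^{-\bar x}\le4D(1-q)$, and $\bar x\ge L-1-\log(4D)\ge L/2$. The box therefore has size at least $L/(4T\sqrt D)$. Remark 2 completes the proof. ∎

### 4.4 Optimality of the Mixed Rotation

One might hope to improve on mixPRIM by using $\Sigma$ more cleverly, or by using other features of $F$. We model the second option by *statistical queries* (Kearns, 1998). An algorithm adaptively submits functions $f:\mathbb R^p\to[-1,1]$, and receives numbers within a given tolerance of $\mathbf Ef(X)$. Its computation between queries is unrestricted.

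**Theorem 4.** *Fix $\beta$, let $p\to\infty$, and let $\Sigma$ satisfy (1).*

*(a) For every random frame $W$ whose law depends only on $\Sigma$ and $\beta$, there is $F\in\mathcal F(\Sigma)$ such that, with probability $1-o(1)$,*
$$
\ell_\beta(F,W)\ge(1-o(1))\sqrt{\tfrac23\log p}.
$$

*(b) For each integer $a\ge1$ there is $c_a>0$ with the following property. Suppose that a randomized algorithm knows $\Sigma$, makes at most $p^a$ queries of tolerance $p^{-a}$, and returns a frame $W$. Then, for some $F\in\mathcal F(\Sigma)$ and some admissible answers, $\ell_\beta(F,W)\ge c_a\sqrt{\log p}$ with probability $1-o(1)$.*

The proof uses the Stein kernel method for rectangles (Chernozhukov et al., 2022). Part (b) also uses moment matching in hidden directions (Diakonikolas et al., 2017, 2023).

*Proof.* Fix an even log-concave density $h$ of variance one, supported on $[-r,r]$ and bounded away from zero there. In each block of Algorithm 1, call $b-\lceil\sqrt b\rceil$ indices *special*. There are $O(p^{15/16})$ other indices in total. Let $U$ have independent coordinates, with density $h$ at special indices and standard normal elsewhere. Draw $R$ as in Algorithm 1, and let $F_R\in\mathcal F(\Sigma)$ be the law of $X=\Gamma\Lambda^{1/2}RU$ given $R$.

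*Step 1: the hidden frame has a small box.* By (2), $R_J'Y_J=\sqrt{\lambda_J}\,(U_J+R_J'E_JR_JU_J)$. With probability $1-o(1)$ we have $\|U\|_\infty\le\log p$, and then the second term in the parentheses has norm at most $b^{-1/2}\log p$. Hence, for every $R$,

$$
V^*_\beta(F_R)\le(2r+o(1))g. \tag{6}
$$

*Step 2: a fixed frame does not.* Fix $W$. Write $(W'X)_i=\sigma_i(AU)_i$, where $\sigma_i^2=(W'\Sigma W)_{ii}$ and $A$ has unit rows. For special $l$, the entry $A_{il}$ is the inner product of a fixed vector of norm at most one with a uniform unit vector in $\mathbb R^b$. So, with probability $1-o(1)$ over $R$, all these entries are at most $\alpha=C\sqrt{(\log p)/b}$ in absolute value. Fix such an $R$.

The function $\theta(x)=h(x)^{-1}\int_x^r yh(y)\,dy$ is bounded. It satisfies $\mathbf E\,U_lf(U_l)=\mathbf E\,\theta(U_l)f'(U_l)$ for smooth $f$, and so has mean one. Put

$$
S_{ij}=\sum_{l\text{ special}}A_{il}A_{jl}\,(\theta(U_l)-1).
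$$

The squared coefficients sum to at most $\alpha^2$. Hoeffding's inequality gives $\mathbf E\max_{i,j}|S_{ij}|=O(\alpha\sqrt{\log p})$.

Consider any rectangle $\prod[x_i^-,x_i^+]$ containing $AU$ with probability at least $\beta$. Put $\delta=\log^{-2}p$ and $t=\log(2p)/\delta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set

$$
\varphi(x)=\chi\Big(\frac1{t\delta}\log\sum_i\big(e^{t(x_i-x_i^+)}+e^{t(x_i^--x_i)}\big)\Big).
$$

This function equals $1$ on the rectangle, and vanishes outside its enlargement by $2\delta$ at each face. Differentiation gives $\sum_{i,j}|\partial_{ij}\varphi|\le C\delta^{-2}\log p$. Let $G$ be an independent standard normal vector, and let $X_s=A(\sqrt s\,U+\sqrt{1-s}\,G)$. Integrating by parts in each coordinate,

$$
\frac{d}{ds}\mathbf E\varphi(X_s)=\frac12\,\mathbf E\sum_{i,j}S_{ij}\,\partial_{ij}\varphi(X_s)=O(b^{-1/2}\log^6p)=o(1).
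$$

So the enlarged rectangle contains $AG$ with probability at least $\beta/2$. The original sides are at least $\beta$ by (F2), so the enlargement multiplies the size by $1+o(1)$. Lemma 2 at level $\beta/2$ now yields

$$
V_\beta(F_R,W)\ge(2-o(1))\,g\sqrt{2\log p}. \tag{7}
$$

These estimates are uniform in $W$. For (a), take $h$ uniform, so that $r=\sqrt3$. Combine (6) and (7), and fix $R$ by Fubini's theorem.

*Step 3: queries do not reveal the hidden frame.* Let $\gamma$ be the standard normal density, and put $k=128(a+1)$. We choose $h$ with the same moments as $\gamma$ up to order $k$. To do so, fix a nonzero smooth even function $\eta\ge0$ supported in $[-1,1]$, and put $h=\gamma\mathbf 1_{[-r,r]}+\eta P_r$. The moment equations of orders $0,\dots,k$ determine a unique polynomial $P_r$ of degree at most $k$, since their matrix is positive definite. This polynomial is even and tends to zero as $r\to\infty$. So $h$ is positive and log-concave on $[-r,r]$ for some $r=r(a)$.

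We claim that, for every $f:\mathbb R^p\to[-1,1]$,

$$
\mathbf E_R\big|\mathbf E_Uf(RU)-\mathbf Ef(G)\big|\le C_a\,p\,b^{-k/8}=O(p^{-2a-1}). \tag{8}
$$

Change the special coordinates from normal to $h$ one at a time. At a given step, condition on the columns of $R$ at the indices already changed. The new column $v$ is uniform on the unit sphere of a subspace $E$ of dimension at least $\sqrt b$. The laws before and after the step are products over $E^\perp\times E$, with a common first factor that does not depend on $v$. On $E$, the first law is standard normal, and the second has relative density $(h/\gamma)(v'x)$.

Expand $h/\gamma=1+\sum_{j>k}a_j\mathrm{He}_j$ in orthonormal Hermite polynomials. Then $\sum a_j^2\le C_a$. Integrate $f$ over $E^\perp$, and let $T_j$ be the Hermite coefficient tensors of the result, so that $\sum|T_j|^2\le1$. The step changes the expectation by $\sum_{j>k}a_j\langle T_j,v^{\otimes j}\rangle$. If $\tilde v$ is an independent copy of $v$, then for $j>k$,

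$$
\mathbf E\langle T_j,v^{\otimes j}\rangle^2\le|T_j|^2\,\big|\mathbf Ev^{\otimes2j}\big|
=|T_j|^2\big(\mathbf E(v'\tilde v)^{2j}\big)^{1/2}\le|T_j|^2\big(2k/\sqrt b\big)^{k/2}.
$$

By Cauchy–Schwarz, the change has mean absolute value at most $C_ab^{-k/8}$. Summing over the steps proves (8).

Answer each query by its expectation under $N(0,\Sigma)$ whenever that is admissible, and truthfully otherwise. Fix the random seed of the algorithm, and consider its run with all normal answers. The queries and output of this run do not depend on $R$. By (8), Markov's inequality and a union bound, it is the actual run with probability $1-O(1/p)$. Now (6), (7) and Fubini's theorem prove (b), with $c_a=1/r(a)$. ∎

## 5 Bounding Boxes

When $F$ is uniform on a convex body, we may take $\beta=1$. Let $\kappa_p$ be the supremum of the volume of the PC bounding box divided by the least volume of a bounding box. The supremum is over convex bodies in $\mathbb R^p$ whose covariance has distinct eigenvalues.

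**Theorem 5.** *For every $p\ge2$, we have $\kappa_p\le\big((p+1)(p+2)/6\big)^{p/2}$. Moreover, $\kappa_2=2$, and*

$$
\kappa_p^{1/p}=(1+o(1))\,\frac{p}{\sqrt{6e\log p}}.
$$

*Proof.* By Lemma 1, the PC bounding box has size at most $g\sqrt{2(p+1)(p+2)}$. By Lemma 1 and Hadamard's inequality, every bounding box has size at least $g\sqrt{12}$. This gives the first bound. It equals $2$ for $p=2$, and the rhombus of Section 1 shows that it is then sharp.

For the asymptotic upper bound, pass to $\xi$ and let $P$ be a parallelepiped containing the body. Lemma 5 applies with $\omega=\sqrt{12}$. Let $k$ be the number of singular values exceeding $\sqrt p/\log p$, and put $x=k/p$. Then $P$ has size at least $\sqrt{12}\,e^{tx}$, where

$$
t=\log\frac{\sqrt p}{\sqrt{12e}\,\log p}\sim\tfrac12\log p.
$$

By Lemmas 1 and 5, the width of the body along $e_j$ is at most $\sqrt2\,(p+2)|\Pi_ke_j|+p/\log p$. So the ratio of sizes is at most

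$$
\frac{p+2}{\sqrt6}\sqrt x\,e^{-tx}+\frac p{\log p}\le\frac{p+2}{\sqrt{12et}}+\frac p{\log p}=(1+o(1))\frac p{\sqrt{6e\log p}}.
$$

For the lower bound, put $m=\lceil p/\log p\rceil$ and

$$
K=\big\{(x,y)\in\mathbb R^m\times\mathbb R^{p-m}:\ \|x\|_1/a+\|y\|_\infty/a'\le1\big\},
$$

with $a,a'$ chosen to make $K$ isotropic. Each $x_i$ has density proportional to $(1-|x_i|/a)^{p-1}$, so $a^2=(p+1)(p+2)/2$. Given $x$, the vector $y$ is uniform on a cube of half-side $a'(1-\|x\|_1/a)$. Since $\mathbf E\|x\|_1/a\le m/a\to0$, we have $a'\to\sqrt3$.

The points $\pm ae_i$, $i\le m$, lie in $K$. So every side of its $W_m$-bounding box is at least

$$
2a/\sqrt{\lceil p/m\rceil}\sim p\sqrt{2/\log p}.
$$

On the other hand, rotate $x$ by the orthogonal matrix with entries $m^{-1/2}\big(\cos\frac{2\pi ij}m+\sin\frac{2\pi ij}m\big)$. This gives a bounding box with $m$ sides of length $2a\sqrt{2/m}=p^{1/2+o(1)}$ and $p-m$ sides of length $2a'$. Its size tends to $2\sqrt{3e}$. Divide, and apply Remark 2. ∎

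## 6 Discussion

Beyond normality, principal components remain a safe rotation for a log-concave bump. At fixed probability they come within a logarithmic factor per side of the smallest region of any shape, however collinear the predictors are. The optimality found by Díaz-Pachón, Dazard and Rao (2014) does not extend, even to symmetric log-concave laws. Their normal quantile box does extend, once components of nearly equal variance are mixed, and the resulting rotation is asymptotically minimax.

These are worst-case statements. For a uniform law on a box with unequal sides, principal components find the axes of the box and mixing makes matters worse. Mixing also gives up the interpretation of individual components. The results at fixed $\beta$ are asymptotic, and neither the block size nor the constants of Proposition 2 were chosen for use in moderate dimension.

The leading constant in Theorem 2 remains open, as does the minimax loss when (1) fails. So does the exact value of $\kappa_3$, for which Theorem 5 gives $\kappa_3<6.09$.
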